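# Learning Invariant and Variant Latent Worlds without Gaussianity, Isotropy or Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

The factors that related observations share and the factors that distinguish them rarely move in the same way. A cube may drift slowly across a bounded table while the camera filming it shakes. SplitJEPA (Hua et al., 2026) identifies both groups of factors without a decoder. Its theorem requires a Gaussian state of known dimension, a common correlation for all coordinates, and invariant pairs whose differences span the variant block. We prove the same block-orthogonal recovery for stationary dynamics $z'=A_Xz+b$, in which a hidden context $X$ selects an arbitrary contraction $A_X$, invertible on average, and an arbitrary noise density. The state needs only a finite variance, and the block dimensions are recovered from the data. The one further condition on the dynamics is that they have no quadratic resonance or that the state has no skewness. If both fail, identification can be impossible. We also weaken full-rank variation to a controllability condition. This condition is necessary when the invariant block evolves autonomously, and a single pair can satisfy it. The estimator is a wide predictive encoder followed by a linear head.

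## 1 Introduction

A representation of a dynamical world is easier to use when it keeps task content apart from viewpoint, lighting and other incidental factors. Hua et al. (2026, Theorem 2) showed that a joint-embedding predictive architecture (JEPA) can find this separation without reconstructing observations. Their argument has two stages. Aligning consecutive embeddings recovers the state up to a rotation, as in Klindt et al. (2026). Pairs that share their invariant content then determine how the rotated state splits.

Both stages rest on restrictive assumptions. The first needs the latent coordinates to be the slowest functions of the state. This fails as soon as the square of a slow factor is more persistent than a fast factor, which is to be expected when content and nuisance have different timescales. The second needs the pairs to exercise every variant direction.

Other work relaxes the first stage in part. Zhang et al. (2026) treat linear Gaussian systems under a spectral separation condition. Wang and Gao (2026) allow arbitrary timescales for independent Gaussian factors, assuming that the encoder preserves information and that consecutive embeddings are jointly Gaussian. Mikulasch and Zenke (2026) treat transitions in an exponential family. None of these results covers an unknown noise law together with a hidden context that changes the transition matrix. We therefore ask: *can prediction identify both blocks when neither the distribution of the state nor the way it moves is known?*

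We show that it can for stable affine dynamics. The main step is a rigidity theorem: every encoder that predicts itself through an invertible linear map is a polynomial in the latent state, whatever the noise density. A condition on second moments reduces the polynomial ambiguity to an explicit family, which we classify. For generic dynamics this family contains only rotations. The recovered dynamics then spread the observed variation into directions that no pair exercises.

| | Hua et al. (2026) | This paper |
|---|---|---|
| State | Gaussian, independent blocks | finite variance, possibly dependent blocks |
| Transition | $\rho_XI$ | random contraction with invertible mean |
| Noise | isotropic Gaussian | any context-dependent density |
| Resonance and skewness | both absent | at least one absent |
| Dimensions | given | recovered |
| Variation | full rank, so at least $d_L$ pairs | controllability, so one pair can suffice |

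Our main result is Theorem 4. Section 3.4 derives the theorem of Hua et al. as a special case.

## 2 Problem Background and Formulation

The learner sees $h=f(z)$, where $z=(z_H,z_L)\in\mathbb R^{d_H}\times\mathbb R^{d_L}$ and $d=d_H+d_L$. The unknown map $f$ is a homeomorphism of $\mathbb R^d$ onto a subset of a Euclidean space. We identify a measurable encoder $\phi$ with the map $\phi\circ f$. Encoders that agree almost surely are identified, and we use a continuous version whenever one exists. An encoder is *whitened* if its output has mean zero and identity covariance. Its *width* is its number of outputs.

**Predictive structure.** The learner observes pairs $(f(z),f(z'))$ generated as follows.

**Assumption 1 (Stable Affine Dynamics).** The states $z$ and $z'$ have a common law $\pi$ with finite variance, and
$$z'=A_Xz+b,\qquad (X,b)\text{ independent of }z. \tag{1}$$
Moreover:

- (a) for some norm $\|\cdot\|_*$ on $\mathbb R^d$, the induced norm satisfies $\|A_X\|_*<1$ almost surely;
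- (b) given $X$, the noise $b$ has a Lebesgue density $p_X$;
- (c) $\bar A=\mathbb E A_X$ is invertible.

The context is unobserved and may take a continuum of values. The matrices need not be symmetric, commuting or block diagonal. The noise may be bounded or heavy-tailed, and its coordinates may be dependent. The model of Hua et al. is the case $A_X=\rho_XI$, $b=(1-\rho_X^2)^{1/2}\epsilon$, with $0<\rho_X<1$ and $\epsilon$ standard Gaussian.

By (b), $\pi$ has a density, so a polynomial identity that holds $\pi$-almost surely holds everywhere. We write $\bar\lambda>0$ for the smallest modulus of an eigenvalue of $\bar A$.

**Invariant correspondences.** The learner also observes pairs $(f(z^{(1)}),f(z^{(2)}))$ with $z_H^{(1)}=z_H^{(2)}$. Both states lie in the support of $\pi$, and $\Delta z=z^{(1)}-z^{(2)}$ has a finite second moment. The law of these pairs is otherwise arbitrary and may be a point mass.

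**Identification target.** The model is preserved by affine changes within each block and by $z_L\mapsto z_L+Cz_H$. We remove this freedom by whitening $z_H$ and replacing $z_L$ with its whitened residual after linear regression on $z_H$. Thus $\mathbb Ez=0$ and $\operatorname{Cov}z=I$, and stationarity gives $\mathbb Eb=0$. In the model of Hua et al. this changes nothing. The goal is a representation with
$$r_H=Q_Hz_H,\qquad r_L=Q_Lz_L,\qquad Q_H\in O(d_H),\quad Q_L\in O(d_L). \tag{2}$$
Assumption 1 leaves one obstruction to this goal.

**Theorem 1 (Quadratic Ambiguity).** *There are two worlds with $d_H=d_L=1$, each satisfying Assumption 1 and $\mathbb E(\Delta z_L)^2>0$, that generate the same observed pairs of both kinds. Before normalization, their states are related by $\tilde z_H=z_H$ and $\tilde z_L=z_L+z_H^2$. Hence no method attains (2) in both.*

**Structure.** In the construction (Appendix B.1), $z_H$ contracts by $1/2$ and $z_L$ by $1/4$, so $z_H^2$ can imitate $z_L$. The general form of this coincidence is as follows. A *resonance* is a nonzero bilinear product $x\cdot y\in\mathbb R^d$ on $\mathbb R^d$ that is commutative, associative and nilpotent, and that almost surely satisfies
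$$A_X(x\cdot y)=(A_Xx)\cdot(A_Xy)\qquad\text{for all }x,y. \tag{3}$$
Nilpotent means that all products of sufficiently many factors vanish.

**Assumption 2 (No Resonance or No Skewness).** Either there is no resonance, or $\mathbb E\|z\|_2^3<\infty$ and $\mathbb E[z^{\otimes3}]=0$.

A resonance is a nonzero linear map intertwining $A_X\otimes A_X$ with $A_X$, so these two matrices share an eigenvalue. Thus there is no resonance if, with positive probability, no eigenvalue of $A_X$ is a product of two of its eigenvalues, repetition allowed. Almost every matrix has this property, and so does $\rho I$ for $0<\rho<1$. The second alternative covers every symmetric law with three moments, including the Gaussian, whatever the matrices.

## 3 Learning Both Blocks under Hidden Affine Dynamics

Section 3.1 determines what prediction recovers, and Section 3.2 uses the invariant pairs to split the state. Section 3.3 treats inexact pairs. Section 3.4 shows how the encoder can be trained.

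### 3.1 Predictive Identification and the Remaining Ambiguity

Let $Tu(z)=\mathbb E\,u(A_Xz+b)$. This is the best mean-square prediction of $u(z')$ from the observation $h$. For $0<\lambda\le1$, call a whitened encoder $G$ *self-predictive at level $\lambda$* if
$$TG=BG \tag{4}$$
for a matrix $B$ whose eigenvalues all have modulus at least $\lambda$. Call a whitened encoder *complete* if it is a polynomial in $z$ and $z=CG(z)$ for some matrix $C$. Self-prediction is a property of the observed pairs, whereas completeness refers to the latent state.

**Theorem 2 (Polynomial Rigidity).** *Under Assumption 1, let $k$ be the least integer with $\mathbb E\|A_X\|_*^k\le\lambda^2/16$. Every encoder that is self-predictive at level $\lambda$ is a polynomial in $z$ of degree less than $k$. In particular, the widths of these encoders are bounded. If $\lambda\le\bar\lambda$, every widest one is complete.*

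**Intuition.** Noise smooths a function, and each contraction shrinks its high derivatives. Repeated prediction therefore erases the nonpolynomial part faster than $B^{-1}$ can restore it. The proof is in Appendix B.2.

A complete encoder still mixes the state with nonlinear features. We remove these with a *head* $g=WG$, where $W$ has orthonormal rows. A head is *admissible* if:

- **(H1)** $G$ is a polynomial function of $g$;
- **(H2)** $\mathbb E[\|g(z')\|_2^2\mid h]$ is a polynomial of degree at most two in $g(z)$.

Both are conditions on learned embeddings, and neither asks for the observation to be reproduced.

**Theorem 3 (Classification of the Remaining Ambiguity).** *Under Assumption 1, let $G$ be complete. The least width of an admissible head is $d$. Every admissible head of width $d$ is an invertible affine function of*
$$P(z)=z+\frac{z\cdot z}{2!}+\frac{z\cdot z\cdot z}{3!}+\cdots, \tag{5}$$
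*where the product is either zero or a resonance.*

*Conversely, suppose that $\pi$ has all moments and that $G$ is a widest self-predictive encoder at a level $\lambda\le\bar\lambda$. Then for every resonance, whitening (5) gives a nonlinear admissible head of width $d$.*

The proof is in Appendix B.3. To break the ties caused by resonances, call a head *selected* if it is admissible, has the least width, and minimizes $\|\mathbb E[g^{\otimes3}]\|_F$ among such heads. This quantity is taken to be infinite when $\mathbb E\|g\|_2^3=\infty$.

### 3.2 Identifying the Partition through Variation

Let $V_L=\{0\}\times\mathbb R^{d_L}$. Define $V_0=\operatorname{range}\mathbb E[\Delta z\Delta z^\top]$, and let $V_{j+1}$ be the smallest subspace that contains $V_0$ and almost surely contains $A_XV_j$. Thus $V_j$ consists of the directions that the observed changes can reach within $j$ steps. The learner chooses a horizon $\tau\ge0$.

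**Assumption 3 (Propagated Variation).** $V_\tau=V_L$.

At $\tau=0$ this is the full-rank condition of Hua et al., and it places no restriction on $A_X$. Call the invariant block *autonomous* if $A_XV_L\subseteq V_L$ almost surely, so that $z_L$ does not drive $z_H$. In that case $V_0\subseteq V_1\subseteq\cdots\subseteq V_L$, and a longer horizon only weakens the assumption.

Given a selected head $r=g(z)$, with $r'=g(z')$, let $\mathcal M$ be the linear map on symmetric matrices defined by the regression
$$\mathbb E[r'r'^\top\mid r]=\mathcal M(rr^\top)+\text{an affine function of }r. \tag{6}$$
With $\Delta r=g(z^{(1)})-g(z^{(2)})$, set
$$\Gamma_\tau=\sum_{j=0}^{\tau}\mathcal M^j\big(\mathbb E[\Delta r\,\Delta r^\top]\big). \tag{7}$$
Let $r_H$ and $r_L$ be the coordinates of $r$ in orthonormal bases of the kernel and the range of $\Gamma_\tau$, respectively.

**Theorem 4 (Block Identifiability under Hidden Affine Dynamics).** *Let Assumptions 1–3 hold. Let $G$ be a widest self-predictive encoder at a level $\lambda\le\bar\lambda$, or any other complete encoder. Then a selected head exists, and for every selected head, (6) determines $\mathcal M$ uniquely. The kernel and the range of $\Gamma_\tau$ have dimensions $d_H$ and $d_L$, and on the support of $\pi$,*
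$$\begin{bmatrix}r_H\\ r_L\end{bmatrix}=\begin{bmatrix}Q_H&0\\0&Q_L\end{bmatrix}\begin{bmatrix}z_H\\ z_L\end{bmatrix},\qquad Q_H\in O(d_H),\quad Q_L\in O(d_L).$$

**Interpretation.** The learner supplies only a lower bound $\lambda$ and a horizon $\tau$. It is not given the dimensions, the contexts or the noise law. That the encoder retains the whole state is a conclusion of the analysis. Theorem 1 shows that Assumption 2 cannot be deleted, and the next statement shows that the variation condition is sharp. Theorem 4 and Proposition 1 are proved in Appendix B.4.

**Proposition 1 (Necessity of Propagated Variation).** *Suppose a world satisfies Assumptions 1 and 2, has an autonomous invariant block, and has $V_d\ne V_L$. Then the same observed pairs are generated by a world that satisfies Assumptions 1 and 2 and has a strictly larger autonomous invariant block.*

**Example 1.** Let $z=(c,u,v)\sim\mathcal N(0,I_3)$ with $z_H=c$. Let $A_X$ be $\operatorname{diag}(0.95,0.9,0.1)$ or $\operatorname{diag}(0.95,0.1,0.9)$ with equal probability, with centered Gaussian noise of covariance $I-A_XA_X^\top$. The first three Hermite polynomials of $c$ have correlation above $0.85$. Every Hermite product involving $u$ or $v$ has correlation at most $0.5$. So the whitened alignment minimizer of width three contains nothing about $z_L$.

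Now supply one invariant pair, with $\Delta z=(0,1,1)$. Full-rank variation fails, and $\bar A\Delta z$ is parallel to $\Delta z$. The two hidden contexts nevertheless send $\Delta z$ to linearly independent vectors, so $V_1=V_L$. Theorem 4 recovers both blocks.

### 3.3 Robustness under Variant Perturbations

By Theorem 4, a predictor that reads only $r_H$ is unaffected by changes of $z_L$ within the support. This extends the isolation property of Hua et al. to our setting. The property is stable when the pairs share their content only approximately.

**Theorem 5 (Isolation with Inexact Pairs).** *Under Assumptions 1 and 2, let $r$ be a selected head of a complete encoder. Allow the pairs to change $z_H$, with $\mathbb E[\Delta z_H\Delta z_H^\top]\preceq\varepsilon I$. Suppose that $\tau=0$ or that the invariant block is autonomous. Take $r_L$ along the top $d_L$ eigenvectors of $\Gamma_\tau$ and $r_H$ along the others, and suppose the $d_L$-th largest eigenvalue $\mu$ is positive. Then the map $z\mapsto(r_H,r_L)$ is orthogonal, and its off-diagonal blocks satisfy*
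$$\|Q_{HL}\|_2=\|Q_{LH}\|_2\le\sqrt{(\tau+1)\varepsilon/\mu}.$$

A change $\delta$ in $z_L$ therefore moves an $\ell$-Lipschitz function of $r_H$ by at most $\ell\|\delta\|_2\sqrt{(\tau+1)\varepsilon/\mu}$. The proof is in Appendix B.5.

### 3.4 Estimation and Normalization

**Alignment loss.** In Gaussian worlds with positive average correlation, a complete encoder is obtained from the loss of Hua et al.,
$$\mathcal L_{\rm pred}(G)=\tfrac12\mathbb E\|G(z)-G(z')\|_2^2.$$

**Proposition 2 (Wide Alignment).** *Let $z\sim\mathcal N(0,I)$ and $z'=A_Xz+(I-A_XA_X^\top)^{1/2}\epsilon$, where $z$, $X$ and $\epsilon\sim\mathcal N(0,I)$ are independent. Suppose $\|A_X\|_2<1$ almost surely and $\bar A+\bar A^\top\succ0$. There is a finite $m_0$ such that, for every $m\ge m_0$, the loss attains its minimum over whitened encoders of width $m$, and every minimizer is complete. If $A_X=\rho_XI$ with $0<\rho_X<1$, one may take $m_0=d$.*

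These worlds have no skewness, so Theorem 4 applies to all of them under Assumption 3. In the isotropic case a minimizer of width $d$ is a rotation of $z$ and is its own selected head. Under full-rank variation, any $d_H$ of its coordinates that agree on the invariant pairs span $\ker\Gamma_0$. This gives Theorem 2 of Hua et al.

**Stop-gradient updates.** For other noise laws, freeze a target $G_n$ of width $m$ and minimize $\mathbb E\|BG(z)-G_n(z')\|_2^2$ over matrices $B$ and whitened encoders $G$ of width $m$. If the coordinates of $TG_n$ are linearly independent, the minimizers $G_{n+1}$ are exactly the whitenings of $TG_n$. The fixed points with invertible $B$ are the self-predictive encoders.

**Proposition 3 (Convergence).** *Under Assumption 1, suppose $\pi$ has all moments. Let $G$ be a widest self-predictive encoder at a level $\lambda\le\bar\lambda$, and let $m$ be its width. For an open dense set of centered initial targets in $L^4(\pi)^m$, these updates never lose rank, and the span of $G_n$ has a basis converging geometrically in $L^2(\pi)$ to a basis of the span of $G$.*

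The proofs are in Appendices B.6 and B.7.

## 4 Conclusion

Invariant and variant blocks can be identified without a decoder under stable affine dynamics with hidden contexts and unknown noise. Self-prediction forces the encoder to be polynomial, low-order moments isolate its linear part, and the dynamics supply variation that the pairs lack. The results concern population distributions, and we report no experiments. The encoder may need to be much wider than the state. Finite-sample guarantees and an efficient algorithm for selecting the head remain open.

## A Related Work

**Reconstruction-Free Predictive Learning.** The closest argument to our first stage is that of Wang and Gao (2026). They show, for independent Gaussian factors, that the invariant space spanned by their encoder consists of polynomials, and then use Gaussianity to force degree one. We also pass through polynomials, but neither of our two steps uses Gaussianity. Their requirement that $(z,z')$ be jointly Gaussian already fails in Example 1.

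Klindt et al. (2026) and Nicollier et al. (2026) characterize worlds whose coordinates are the slowest features. Our head does not need the coordinates to be slowest, so their converse results do not apply to it. Mikulasch and Zenke (2026) allow nonlinear conditional means within an exponential family. Balsells-Rodas et al. (2024, 2026) identify generative models with finitely many regimes. Those settings and ours are incomparable.

Learning many slow features and discarding the harmonics is an idea of Sprekeler et al. (2014). The link between stop-gradient training and the spectrum of the transition operator appears in Tang et al. (2023).

**Content-Style Disentanglement.** Identification from paired views goes back to von Kügelgen et al. (2021) and Lyu et al. (2022). The target (2) and the spectral split at $\tau=0$ are due to Hua et al. (2026), and Theorem 5 adapts their stability remark. The matrix (7) is a controllability Gramian (Kalman, 1963), and $V_j$ is a reachable subspace of the kind used for switched systems (Sun et al., 2002).

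**Spectral and Algebraic Tools.** Eigenfunctions are known to be polynomial for Gaussian Ornstein–Uhlenbeck operators (Metafune et al., 2002) and, under further conditions, for Lévy-driven ones (Sarkar, 2025). Theorem 2 allows random matrices and needs no higher moments. Its splitting into a smooth part and a small part follows the usual pattern of quasi-compactness arguments (Hennion, 1993). The term resonance comes from normal form theory (Arnold, 1983). The correspondence between abelian regular affine groups and commutative radical algebras (Caranti et al., 2005) underlies Step 3 of Appendix B.3, where we prove what we need directly.

## B Proofs

We abbreviate $A_X$ to $A$. By stationarity and Jensen's inequality, $T$ preserves means and is a contraction on $L^p(\pi)$ for $p\ge1$. Constants $C$ may change from line to line, but never depend on $n$ or on the test function $u$.

### B.1 Proof of Theorem 1

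Let $c,b_1,b_2$ be independent and uniform on $[-1/8,1/8]$. With context $c$ and state $(z_H,z_L)=(x,y)$, set
$$x'=\tfrac12x+b_1,\qquad y'=cx+\tfrac14y+b_2.$$
For $\tilde y=y+x^2$, expanding the square gives
$$x'=\tfrac12x+b_1,\qquad \tilde y'=(c+b_1)x+\tfrac14\tilde y+(b_2+b_1^2).$$
This has the form (1) with context $c+b_1$.

In both worlds the transition matrix has $\ell_\infty$ operator norm $1/2$ and mean $\operatorname{diag}(1/2,1/4)$. The map $(c,b_1,b_2)\mapsto(c+b_1,b_1,b_2+b_1^2)$ is a diffeomorphism, so Assumption 1(b) holds in both. The first world has a bounded stationary law, that of $\sum_{n\ge1}A^{(1)}\cdots A^{(n-1)}b^{(n)}$ for independent copies of $(A,b)$. Its image is stationary for the second world.

Form invariant pairs by drawing two conditionally independent values of $y$ given $x$. Then $\Delta\tilde y=\Delta y\ne0$ almost surely. With $\tilde f(x,\tilde y)=f(x,\tilde y-x^2)$, all observations coincide. Since $\pi$ has a density, $(x,\tilde y)$ is not almost surely an affine function of $(x,y)$. Normalization is affine, so no representation satisfies (2) in both worlds. ∎

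### B.2 Proof of Theorem 2

Put $\eta=\lambda^2/16$. The integer $k$ exists by Assumption 1(a) and dominated convergence.

**Step 1. Predictions of bounded functions approach polynomials.** We claim that for every bounded Borel $u$ and every $n\ge1$, some polynomial $p$ of degree less than $k$ satisfies
$$|T^nu(z)-p(z)|\le Cn\eta^n\|u\|_\infty(1+\|z\|_*^k)\qquad\text{for all }z. \tag{8}$$

Let $\varphi_\delta$ be the $\mathcal N(0,\delta^2I)$ density. Set $T_\delta u=T(u*\varphi_\delta)$ and $R=T-T_\delta$. Then
$$Ru(z)=\mathbb E_X\int u(Az+t)\,(p_X-p_X*\varphi_\delta)(t)\,dt.$$
For each $X$, the quantity $\|p_X-p_X*\varphi_\delta\|_{L^1}$ is at most $2$ and tends to zero with $\delta$. By dominated convergence we can fix $\delta$ so that $\|Ru\|_\infty\le\eta\|u\|_\infty$ for all $u$.

For a smooth function $s$ with bounded derivatives, put $[s]_k=\sup_z\sup_{\|v\|_*\le1}|\partial_v^ks(z)|$. Differentiating under the expectation gives
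$$[Ts]_k\le\mathbb E\|A\|_*^k\,[s]_k\le\eta[s]_k.$$
Also $[u*\varphi_\delta]_k\le C\|u\|_\infty$, so $[T_\delta u]_k\le C\eta\|u\|_\infty$. By telescoping,
$$T^nu=R^nu+s_n,\qquad s_n=\sum_{j=0}^{n-1}T^{n-1-j}T_\delta R^ju.$$
Here $\|R^nu\|_\infty\le\eta^n\|u\|_\infty$ and $[s_n]_k\le Cn\eta^n\|u\|_\infty$. The Taylor polynomial of $s_n$ at $0$ of degree $k-1$ gives (8).

**Step 2. Self-prediction makes the approximation exact.** Use the norm $\|v\|_w=\mathbb E\big[|v(z)|/(1+\|z\|_*^k)\big]$. Let $\operatorname{dist}_w$ denote the distance in this norm to the polynomials of degree less than $k$.

Let $u$ be a coordinate of $G$, and split it as $u\mathbf 1_{|u|\le M}+u\mathbf 1_{|u|>M}$. Since $\mathbb Eu^2=1$, the second part has $L^1(\pi)$ norm at most $1/M$, and so does its image under $T^n$. Applying (8) to the first part with $M=\eta^{-n/2}$ gives
$$\operatorname{dist}_w(T^nu)\le Cn\eta^nM+M^{-1}\le Cn(\lambda/4)^n.$$
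Equation (4) gives $G=B^{-n}T^nG$. The spectral radius of $B^{-1}$ is at most $1/\lambda$, so $\|B^{-n}\|_2\le C(2/\lambda)^n$. Every coordinate of $G$ therefore has $\operatorname{dist}_w\le Cn2^{-n}$ for all $n$. A finite-dimensional subspace is closed, so $G$ is a polynomial of degree less than $k$. Its coordinates are linearly independent, which bounds its width.

**Step 3. A widest encoder contains the state.** Consider the finite-dimensional spaces of centered $L^2(\pi)$ functions that are $T$-invariant and on which all eigenvalues of $T$ have modulus at least $\lambda$. Their orthonormal bases are exactly the self-predictive encoders at level $\lambda$. The sum of two such spaces is another, being a quotient of their direct sum. By Step 2 there is therefore a largest one, $\mathcal E_\lambda$, and every widest encoder spans it. Since $Tz=\bar Az$, the coordinates of $z$ belong to $\mathcal E_\lambda$ when $\lambda\le\bar\lambda$. ∎

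### B.3 Proof of Theorem 3

**Step 1. A narrowest admissible head has a polynomial inverse.** The state $z=CG$ is a head, because $CC^\top=\operatorname{Cov}z=I$. It satisfies (H1) by completeness and (H2) by (1).

Let $g$ be any admissible head, with $G=F(g)$ for a polynomial map $F$, and put $\psi=CF$. Then $\psi\circ g=\mathrm{id}$ almost surely, hence everywhere. The chain rule shows that $g$ has width at least $d$. If its width is $d$, then $Dg$ is invertible everywhere and $g(\mathbb R^d)$ is open. The polynomial identity $g\circ\psi=\mathrm{id}$ holds on this open set, hence everywhere. So $g$ is a bijection with polynomial inverse $\psi$.

**Step 2. Individual transitions are affine in the head.** Let $\Phi(y)=g(A\psi(y)+b)$. This is a random polynomial map of degree at most some fixed $D$. By (H2), there is a polynomial $q$ of degree at most two with
$$\mathbb E\|\Phi(y)\|_2^2=q(y) \tag{9}$$
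for all $y$ in a set $Y$ of positive Lebesgue measure.

No nonzero polynomial vanishes on $Y$. Hence the coefficients of a polynomial of degree at most $D$ are fixed linear combinations of its values at finitely many points of $Y$. It follows that the coefficients of $\Phi$ are square integrable. Both sides of (9) are then polynomials, and (9) holds everywhere.

Let $j$ be the largest degree at which the homogeneous part $\Phi_j$ is nonzero with positive probability. The part of degree $2j$ on the left of (9) is $\mathbb E\|\Phi_j(y)\|_2^2$, which is not identically zero. Thus $j\le1$, and $\Phi$ is almost surely affine.

By Assumption 1(b), for almost every $X$ this holds for a set of $b$ of positive Lebesgue measure. The coefficients of $\Phi$ are polynomials in $b$. So for almost every $X$, the map $\Phi$ is affine for *every* $b\in\mathbb R^d$.

**Step 3. The head is an exponential.** Put $P=Dg(0)^{-1}(g-g(0))$, so that $P(0)=0$ and $DP(0)=I$. By Step 2, for almost every $X$ we can write $P(Az+b)=c(b)+M(b)P(z)$ for all $z$ and $b$. Evaluating and differentiating at $z=0$ identifies $c$ and $M$:
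$$P(Az+b)=P(b)+DP(b)\,A\,P(z). \tag{10}$$
At $b=0$ this reads $P(Az)=AP(z)$. Differentiating once gives $DP(Aw)A=A\,DP(w)$. Differentiating twice at $0$ shows that the commutative product
$$x\cdot y=D^2P(0)[x,y]$$
satisfies (3).

Setting $b=Aw$ in (10) now gives
$$A\big[P(z+w)-P(w)-DP(w)P(z)\big]=0.$$
The bracket does not depend on $X$. Averaging and cancelling $\bar A$ yields
$$P(z+w)=P(w)+DP(w)P(z). \tag{11}$$
Differentiate (11) in $w$ at $0$, in the direction $v$:
$$DP(z)v=v+v\cdot P(z). \tag{12}$$
Substituting (12) into (11) gives
$$P(z+w)=P(z)+P(w)+P(z)\cdot P(w). \tag{13}$$
Since $P$ is onto, (13) shows that $x\circ y=x+y+x\cdot y$ is associative. Expanding gives $(x\circ y)\circ t-x\circ(y\circ t)=(x\cdot y)\cdot t-x\cdot(y\cdot t)$, so the product is associative.

Finally, take $v=z$ in (12) and compare homogeneous parts. By Euler's identity, $jP_j(z)=z\cdot P_{j-1}(z)$ for $j\ge2$. Hence $P_j(z)=z^j/j!$, which is (5). As $P$ is a polynomial, $z^n$ vanishes identically for some $n$. The $n$-fold product is symmetric and multilinear, so it vanishes by polarization. The product is therefore zero or a resonance.

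**Step 4. Every resonance occurs.** Given a resonance, define $P$ by (5). The usual power series identities give (13) and the polynomial inverse $y\mapsto y-y^2/2+y^3/3-\cdots$. By (3), $P(Az)=AP(z)$, so
$$P(z')=P(b)+AP(z)+P(b)\cdot AP(z). \tag{14}$$
The noise $b=z'-Az$ has all moments. Hence $T(P-\mathbb EP)=\tilde B(P-\mathbb EP)$, where $\tilde By=\bar Ay+\mathbb E[P(b)\cdot Ay]$.

Let $N^j$ be the span of all $j$-fold products, with $N^1=\mathbb R^d$. The matrix $A$ preserves $N^j$, and multiplication sends $N^j$ into $N^{j+1}$. So $\tilde B$ and $\bar A$ induce the same map on each quotient $N^j/N^{j+1}$, and they have the same eigenvalues. The coordinates of $P-\mathbb EP$ thus lie in $\mathcal E_\lambda$. They are linearly independent because $P$ is onto, so whitening them gives a head of width $d$. This head satisfies (H1) because $P^{-1}$ is polynomial, and (H2) by (14). It is nonlinear because $z\cdot z$ is not identically zero. ∎

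### B.4 Proofs of Theorem 4 and Proposition 1

By Theorem 2, $G$ is complete.

**Step 1. Selected heads are orthogonal maps.** Suppose there is no resonance. By Theorem 3, every narrowest admissible head is affine, and whitening makes it $Qz$ with $Q$ orthogonal. These heads all have the same skewness, so all are selected.

Suppose instead that $\mathbb E[z^{\otimes3}]=0$. Then $z$ is selected, and every selected head $g$ has $\mathbb E\|g\|_2^3<\infty$ and $\mathbb E[g^{\otimes3}]=0$. Assume, for a contradiction, that the product attached to $g$ by Theorem 3 is nonzero. Nilpotency gives $N^3\subsetneq N^2$. Choose a linear functional $\ell$ that vanishes on $N^3$ but not on $N^2$. Then $s(z)=\tfrac12\ell(z\cdot z)$ is a nonzero quadratic form, and $s(z+v)=s(z)$ for all $v\in N^2$.

The vector $y=P(z)-\mathbb EP(z)$ is a linear function of $g(z)$, so its third moments vanish. By (5) and $\mathbb Ez=0$, we have $y-z\in N^2$. Therefore
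$$s(y)=s(z),\qquad \ell(y)=\ell(z)+s(z)-\mathbb Es(z).$$
In particular $s(z)$ is square integrable, and
$$0=\mathbb E[\ell(y)s(y)]=\mathbb E[\ell(z)s(z)]+\operatorname{Var}s(z)=\operatorname{Var}s(z).$$
This is impossible, since $s$ is a nonconstant polynomial and $\pi$ has a density. So the product is zero, and again $g=Qz$.

The continuous version of $g$ equals $Qz$ on the whole support of $\pi$. In particular, $\Delta r=Q\Delta z$.

**Step 2. The range of $\Gamma_\tau$ is $QV_\tau$.** By (1), equation (6) holds with
$$\mathcal M(S)=Q\,\mathcal M_z(Q^\top SQ)\,Q^\top,\qquad \mathcal M_z(S)=\mathbb E[ASA^\top].$$
This map is unique because $r$ has a density and the matrices $rr^\top$ span the symmetric matrices. Hence $\Gamma_j=QS_jQ^\top$, where $S_0=\mathbb E[\Delta z\Delta z^\top]$ and $S_{j+1}=S_0+\mathcal M_z(S_j)$.

Each $S_j$ is positive semidefinite, and
$$v^\top S_{j+1}v=v^\top S_0v+\mathbb E\|S_j^{1/2}A^\top v\|_2^2.$$
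This vanishes exactly when $v\perp V_0$ and $v\perp A\operatorname{range}(S_j)$ almost surely. By induction, $\operatorname{range}S_j=V_j$.

**Conclusion.** By Assumption 3, $\Gamma_\tau$ has range $QV_L$ and kernel $QV_L^\perp$. The coordinates of $Qz$ in orthonormal bases of these spaces are orthogonal transforms of $z_L$ and $z_H$, respectively. This proves Theorem 4. ∎

For Proposition 1, note that the increasing sequence $V_j$ is constant once two consecutive terms agree. Hence $V_{d+1}=V_d$. So $V_d$ is almost surely preserved by $A$ and almost surely contains $\Delta z$. By hypothesis, $V_d\subsetneq V_L$. Rotate the latent coordinates so that $V_d$ becomes the variant block, and compose $f$ with the inverse rotation. The observations and Assumptions 1 and 2 are unchanged. The new invariant block is shared within pairs, autonomous and strictly larger. ∎

### B.5 Proof of Theorem 5

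Steps 1 and 2 of Appendix B.4 do not use $\Delta z_H=0$ or Assumption 3. So $r=Qz$ and $\Gamma_\tau=QS_\tau Q^\top$.

Stationarity gives $I=\mathbb E[AA^\top]+\mathbb E[bb^\top]$. If the invariant block is autonomous, then
$$(\mathcal M_zS)_{HH}=\mathbb E[A_{HH}S_{HH}A_{HH}^\top],\qquad \mathbb E[A_{HH}A_{HH}^\top]\preceq I.$$
Thus $\mathcal M_z$ preserves the bound $S_{HH}\preceq\varepsilon I$, and $(S_\tau)_{HH}\preceq(\tau+1)\varepsilon I$. For $\tau=0$ this is the hypothesis itself.

The rows of $U=[Q_{LH}\ \ Q_{LL}]$ are the top $d_L$ eigenvectors of $S_\tau$, so $S_\tau\succeq\mu U^\top U$. Taking the $HH$ block gives $\mu Q_{LH}^\top Q_{LH}\preceq(\tau+1)\varepsilon I$. Finally, $Q_{LH}^\top Q_{LH}=I-Q_{HH}^\top Q_{HH}$ and $Q_{HL}Q_{HL}^\top=I-Q_{HH}Q_{HH}^\top$ have the same eigenvalues, because $Q_{HH}$ is square. ∎

### B.6 Proof of Proposition 2

We use the Hermite expansion, as Klindt et al. (2026) do in the isotropic case. Gaussian integration gives
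$$\mathbb E\big[e^{v^\top z'-\|v\|_2^2/2}\mid z,X\big]=e^{(A^\top v)^\top z-\|A^\top v\|_2^2/2}.$$
Compare degrees in $v$, and identify the Hermite polynomials of degree $j$ isometrically with the symmetric $j$-tensors. Then $T$ preserves this space and acts on it as $\mathbb E[(A^\top)^{\otimes j}]$, whose norm is at most $\mathbb E\|A\|_2^j\to0$.

Hence $S=(T+T^*)/2$ is compact and self-adjoint on centered functions, and its eigenfunctions with nonzero eigenvalue are polynomials. For a unit vector $v$ and even $j\ge2$,
$$\langle v^{\otimes j},Sv^{\otimes j}\rangle=\mathbb E(v^\top Av)^j\ge(v^\top\bar Av)^j>0.$$
So $S$ has infinitely many positive eigenvalues $\mu_1\ge\mu_2\ge\cdots$.

Let $(e_i)$ be an orthonormal eigenbasis of $S$, with eigenvalues $\nu_i$. For a whitened $G$ of width $m$, let $w_i\in[0,1]$ be the squared norm of the projection of $e_i$ onto the span of $G$. Then $\sum_iw_i=m$, and
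$$\mathcal L_{\rm pred}(G)=m-m\mu_m-\sum_i(\nu_i-\mu_m)w_i.$$
The top $m$ eigenfunctions attain the minimum. Every minimizer has $w_i=1$ when $\nu_i>\mu_m$ and $w_i=0$ when $\nu_i<\mu_m$. In particular, every minimizer is a polynomial.

Let $\kappa>0$ be the least eigenvalue of $(\bar A+\bar A^\top)/2$, and let $m_0$ count the eigenvalues of $S$ that are at least $\kappa$. Their eigenfunctions span a space containing all linear functions. If $m>m_0$, then $\mu_m<\kappa$, so the span of a minimizer contains this space. If $m=m_0$, the span lies in this space and has the same dimension. In both cases the minimizer is complete.

When $A=\rho_XI$, the eigenvalue in degree $j\ge2$ is $\mathbb E\rho_X^j<\mathbb E\rho_X=\kappa$, so $m_0=d$. ∎

### B.7 Proof of Proposition 3

**Step 1. Reduction to finite dimension.** Let $\mathcal P$ be the space of centered polynomials of degree less than $k$, with $k$ and $\eta$ as in Appendix B.2. It is $T$-invariant because all moments are finite. For a centered $u\in L^4(\pi)$, let $p_n$ be the orthogonal projection of $T^nu$ onto $\mathcal P$. As $T^nu$ is centered, $p_n$ is also its best approximation among all polynomials of degree less than $k$.

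Truncate $u$ at $M=\eta^{-n/2}\|u\|_{L^4}$. The discarded part has $L^2$ norm at most $\|u\|_{L^4}^2/M$. Together with (8) and $n(\lambda/4)^n\le(\lambda/2)^n$, this gives
$$\|T^nu-p_n\|_{L^2}\le C(\lambda/2)^n\|u\|_{L^4}.$$
Hence $e_n=p_{n+1}-Tp_n$ obeys a bound of the same form, and
$$p_n=T^np_0+\sum_{j<n}T^{n-1-j}e_j. \tag{15}$$

**Step 2. The persistent part.** Let $\Pi$ be the spectral projection of $T|_{\mathcal P}$ for the eigenvalues of modulus at least $\lambda$. By Theorem 2, its range is $\mathcal E_\lambda$. Choose $\lambda/2<\lambda_0<\lambda_1<\lambda$, with $\lambda_0$ larger than the moduli of all other eigenvalues. Then $\|T^{-n}\|\le C\lambda_1^{-n}$ on $\mathcal E_\lambda$, and $\|T^n\|\le C\lambda_0^n$ on $\ker\Pi$. The formula
$$\Lambda u=\Pi p_0+\sum_{j\ge0}T^{-1-j}\Pi e_j$$
defines a bounded linear map from centered $L^4(\pi)$ functions to $\mathcal E_\lambda$. It is the identity on $\mathcal E_\lambda$. By (15),
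$$\Pi p_n-T^n\Lambda u=-\sum_{j\ge n}T^{n-1-j}\Pi e_j=O\big((\lambda/2)^n\big),\qquad (I-\Pi)p_n=O(\lambda_0^n).$$
Therefore $\|T^nu-T^n\Lambda u\|_{L^2}=O(\lambda_0^n)$.

**Conclusion.** Consider the initial targets $G_0$ for which $K=\Lambda G_0$ is a basis of $\mathcal E_\lambda$. They form an open set, since $\Lambda$ is bounded. The set is dense, since the determinant of $\Lambda(G_0+tG)$ in the basis $G$ is a monic polynomial in $t$. For such a target, write $TK=B_KK$. Then
$$B_K^{-n}T^nG_0=K+O\big((\lambda_0/\lambda_1)^n\big)\qquad\text{in }L^2(\pi).$$
The coordinates of $T^nG_0$ are thus linearly independent for all large $n$. A linear dependence would persist under $T$, so they are independent for every $n$. Whitening does not change a span, so $G_n$ and $T^nG_0$ have the same span, and $B_K^{-n}T^nG_0$ is the required basis. ∎
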